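# Linear Relaxation Certifies $\ell_\infty$ Robustness that $\ell_\infty$-dist Nets of Any Depth Cannot Match Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\ell_\infty$-dist net is 1-Lipschitz by construction, so its output margin certifies robustness. Such nets approximate every 1-Lipschitz function, and they were proposed as a replacement for conventional networks certified by linear relaxation. We show that this replacement can cost either exponential size or a polynomial factor in the radius, however deep the net is.

We construct a synthetic binary task in $[0,1]^d$ and a ReLU network with six hidden layers and nearly linear size. Linear relaxation, in any of several standard forms that keep ReLU outputs nonnegative, certifies this network on every example at radius $\Omega(1/\log^4 d)$. In contrast, for fixed $\varepsilon>0$ and large $d$, an $\ell_\infty$-dist net that certifies radius $d^{-1/3+\varepsilon}$ on 51% of the data needs $\exp(d^{\varepsilon})$ parameters. The bound is unconditional and allows any depth and any real weights. It also covers GroupSort and SortNet, and covers interval bound propagation when the normalized margin is not exponentially small. Conversely, linear relaxation simulates every scalar-output $\ell_\infty$-dist net at half its radius, with size polynomial in the net's size and the inverse radius.

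## 1. Introduction

There are two main deterministic ways to prove that a classifier resists $\ell_\infty$ perturbations. The first takes a conventional network and replaces its nonlinearities by linear constraints (Ehlers, 2017; Wong & Kolter, 2018; H. Zhang et al., 2018). The second builds the network from 1-Lipschitz parts and reads the certificate off the margin. The $\ell_\infty$-dist net of Zhang et al. (2021), whose neurons compute $\|x-w\|_\infty+b$, made the second approach competitive. It is certified in one forward pass, it is Lipschitz-universal, and in their experiments it roughly matched training based on relaxations.

These facts suggest that the cheap certificate gives nothing up. However, the universality theorem uses exponentially many neurons, so it cannot settle the matter. The question that decides between the approaches is quantitative:

*If a small conventional network can be certified by linear relaxation, can a small $\ell_\infty$-dist net certify a comparable radius on the same data?*

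A negative answer faces three obstacles. The $\ell_\infty$-dist net may compute a different function, since only the labels must agree. It can simulate any Boolean circuit on Boolean inputs with full margin, so the bound cannot rest on the labels being hard to compute. Finally, it may settle for a smaller radius. This defeats a direct reduction from monotone circuit complexity, whose inputs take three values and can be rounded once the radius drops by a constant factor.

We answer the question negatively. Our contributions are as follows.

- We give a task on which a nearly linear-size ReLU network is certified at radius $\Omega(1/\log^4d)$ by a very weak linear relaxation (Theorem 4.2).
- We prove that any network of 1-Lipschitz binary gates needs size $\exp(\tilde\Omega(\sqrt{\rho^3d}))$ to certify radius $\rho$ by its margin on 51% of this task. At polynomial size and polylogarithmic depth, the radius is $\tilde O(1/d)$ (Theorem 4.3 and Corollary 4.4).
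- We show that the reverse simulation is efficient (Proposition 4.1). Linear relaxation is therefore strictly stronger.

The independence of depth comes from a version of Talagrand's transport inequality that respects a hard $\ell_\infty$ constraint (Lemma A.1).

## 2. Related Work

**Lipschitz Networks.** Norm-constrained ReLU networks miss simple Lipschitz functions at every size (Huster et al., 2018). GroupSort (Anil et al., 2019) and $\ell_\infty$-dist nets remove this defect. The closest work to ours is Zhang et al. (2022), who relate these architectures to Boolean circuits, prove depth bounds for MaxMin networks, and introduce SortNet. Their impossibility results concern weaker models, and $\ell_\infty$-dist nets escape them.

**Expressiveness of Relaxations.** Networks certified by interval bound propagation, or IBP (Mirman et al., 2018; Gowal et al., 2018), are universal approximators (Baader et al., 2020). Tighter relaxations often train worse (Jovanović et al., 2022). Baader et al. (2024) compare relaxations by asking which functions admit an exact analysis. We ask only for correct certified labels, on part of the data and at a much smaller radius.

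**Computational Limits.** Bubeck et al. (2019) and Degwekar et al. (2019) give tasks where robust classifiers are hard to learn or to compute. In our task a robust classifier is explicit, small and efficiently verifiable.

**Monotone Circuits.** Our proof discards a few inputs at each gate, following Razborov (1985), Haken (1995) and Garg et al. (2018). Ikenmeyer et al. (2019) connect monotone complexity to circuits with unstable inputs. De Oliveira Oliveira and Pudlák (2019) show that monotone linear programs are stronger than monotone circuits, which is a Boolean counterpart of our result without a radius gap. Our task is a real-valued variant of Tseitin's graph formulas (1968).

**Analytic Tools.** Lemma A.1 applies the displacement convexity of McCann (1997) to the inequality of Talagrand (1996). It plays the role of a removal lemma for product graphs (Friedgut & Regev, 2018). The random ordering in Lemma A.2 is borrowed from Paturi et al. (1997).

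## 3. Two Certificates of Robustness

### 3.1 Preliminaries

Examples are pairs $(x,y)\in[0,1]^d\times\{0,1\}$. A real-valued network predicts 1 when its output is positive. Logarithms are natural, and $\tilde O,\tilde\Omega$ hide powers of $\log d$.

### 3.2 Networks with Lipschitz Gates

**Definition 3.1 (Lipschitz Circuit).** A Lipschitz circuit of size $s$ is a sequence of gates $g_1,\dots,g_s$. The first $d$ gates are the input coordinates. Every later gate is $g_j=\phi_j(g_{j'},g_{j''})$ with $j',j''<j$, where $\phi_j:\mathbb R^2\to\mathbb R$ is an arbitrary function that is 1-Lipschitz for the $\ell_\infty$-norm. The output is $g_s$.

Given $x$ and $\rho$, put $I_j(x)=[x_j-\rho,x_j+\rho]$ for inputs and $I_j(x)=\phi_j(I_{j'}(x)\times I_{j''}(x))$ otherwise. We call $(x,y)$ **$(\rho,\mu)$-certified** if $(2y-1)t\ge\mu$ for all $t\in I_s(x)$.

**Fact 3.2.** If $(2y-1)g_s(x)\ge2\rho$, then $(x,y)$ is $(\rho,\rho)$-certified.

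*Proof.* By induction, $I_j(x)\subseteq[g_j(x)-\rho,\,g_j(x)+\rho]$. ∎

**Remark 3.3.** An $\ell_\infty$-dist neuron with $k$ inputs consists of $O(k)$ shifts, negations and binary maxima, arranged in depth $O(\log k)$. Half the difference of two logits is one more gate. An affine form whose weights have $\ell_1$-norm at most 1 is a tree of signed averages, and sorting uses binary maxima and minima. Hence $\ell_\infty$-dist nets, norm-constrained GroupSort networks and SortNets are Lipschitz circuits of polynomially related size.

A conventional network with 1-Lipschitz activations becomes a Lipschitz circuit after rescaling its layers. This divides its output by $\Lambda=\prod_i\max(1,\|\mathbf W_i\|_\infty)$, so an IBP margin $\mu$ gives a $(\rho,\mu/\Lambda)$-certificate. The same holds for the $\ell_\infty$-dist Net+MLP of Zhang et al. (2021) certified by IBP, where only the MLP contributes to $\Lambda$.

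### 3.3 Linear Relaxation

**Definition 3.4 (Basic Relaxation).** Consider a ReLU network, with skip connections allowed. Let the input variables range over the $\ell_\infty$ ball of radius $r$ around $x$, and process the neurons in order. Let $t$ be a neuron's pre-activation, which is affine in earlier variables, and let $[t^-,t^+]$ be its range under the constraints so far. Constrain the neuron's output $h$ by

$$h=0\ \text{ if }t^+\le0,\qquad h=t\ \text{ if }t^-\ge0,\qquad 0\le h\le t^+\ \text{ otherwise.}$$

In the first two cases the neuron is *stable*. The example is certified if the network's output has the correct sign at every feasible point.

This relaxation runs in polynomial time: every variable is an affine form in the inputs and the unstable outputs, and these range over a box. By induction over the neurons, the triangle LP relaxation (Ehlers, 2017) and CROWN with lower slope zero (H. Zhang et al., 2018) have feasible sets contained in the basic one. Our positive results therefore hold for both. We make no claim for variants that permit negative ReLU outputs.

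## 4. Comparing the Power of the Two Certificates

All proofs omitted from this section are in Appendix A.

### 4.1 Linear Relaxation Simulates $\ell_\infty$-dist Nets

**Proposition 4.1.** Let $g$ be a scalar-output $\ell_\infty$-dist net written with $s$ gates, and let $0<\rho\le1$. There is a ReLU network with $O(s^2/\rho)$ neurons that the basic relaxation certifies at radius $\rho/2$ on every example with $(2y-1)g(x)\ge\rho$.

### 4.2 The Flow Task

Let $L$ be a large integer, and set

$$n=2^L,\quad m=2n,\quad d=5n,\quad \sigma=L^3,\quad R=L^4.$$

**The graph.** The de Bruijn graph has vertices $V=\{0,1\}^L$ and edges $E=\{0,1\}^{L+1}$. Each edge goes from its prefix to its suffix. For a flow $z\in\mathbb R^E$, let $(\partial z)_v$ be the outflow at $v$ minus the inflow. It is a signed sum of four terms, and $\sum_v(\partial z)_v=0$.

**The flows.** Let $\gamma=N(0,\sigma^2I)$ on $\mathbb R^E$, and let $\Omega=(\frac1m\mathbb Z\cap[-R,R))^E$. Give $z\in\Omega$ the weight $\pi(z)=\gamma(z+[0,\frac1m)^E)$, and put $\pi=0$ outside $\Omega$. Then $\pi(\Omega)\ge1-2me^{-L^2/2}$.

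**The features.** Let $p$ be the 1-periodic function equal to $t$ on $[-\frac14,\frac14]$ and to $\frac12-t$ on $[\frac14,\frac34]$, and let $q(t)=p(t+\frac14)$. For $c\in\mathbb Z^V$, define

$$x(z,c)=\Big(\big(\tfrac12+p(z_e)\big)_{e\in E},\ \big(\tfrac12+q(z_e)\big)_{e\in E},\ \big(\tfrac12+\tfrac{(\partial z+c)_v}{10R}\big)_{v\in V}\Big).$$

To sample from the distribution $\mathcal D$, draw $z$ proportionally to $\pi$, and draw $v\in V$ and $y\in\{0,1\}$ uniformly. The example is $(x(z,y\mathbf 1_v),y)$, and its features lie in $[0,1]^d$.

An example thus shows each edge's flow modulo 1 and each vertex's excess. The label says whether one unit was injected somewhere.

**Theorem 4.2.** There is a ReLU network with six hidden layers and $O(d\log^4d)$ neurons that the basic relaxation certifies at radius $r=1/(100R)$ on every example in the support of $\mathcal D$.

At each vertex, the network snaps the noisy excess to the nearest value consistent with the noisy edge readings. It then adds the results. Each edge's error appears twice with opposite signs, and the relaxation sees the cancellation.

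### 4.3 A Lower Bound at Every Depth

**Theorem 4.3.** Let $L$ be sufficiently large and $0<\rho,\mu\le1$. Consider a Lipschitz circuit of size $s$ and depth $D$. Suppose that either

$$\text{(a)}\ \ \log\frac s\mu\le\frac{\sqrt{\rho^3d}}{\log^{10}d}\qquad\text{or}\qquad\text{(b)}\ \ (D+1)\log\frac s\mu\le\frac{\rho d}{\log^{10}d}.$$

Then a random example from $\mathcal D$ is $(\rho,\mu)$-certified with probability at most $\frac12+O(1/\log d)$.

A constant classifier already achieves $\frac12$.

**Corollary 4.4.** Fix $\varepsilon>0$ and let $L$ be large. Suppose that an $\ell_\infty$-dist net, a norm-constrained GroupSort network or a SortNet certifies radius $\rho$ by its margin on 51% of $\mathcal D$.

1. If $\rho\ge d^{-1/3+\varepsilon}$, then it has at least $\exp(d^\varepsilon)$ parameters, whatever its depth.
2. If it has $d^{O(1)}$ parameters and $(\log d)^{O(1)}$ layers, then $\rho=\tilde O(1/d)$.

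*Proof.* By Fact 3.2 and Remark 3.3, we may apply Theorem 4.3 with radius and margin $\rho/2$. Condition (a) must fail, which gives item 1. Condition (b) must fail, which gives item 2. ∎

For Lipschitz circuits, item 2 is tight up to logarithms: the suitably shifted mean of the vertex features has margin $1/(20Rn)$. By Remark 3.3, item 1 also holds for IBP and for $\ell_\infty$-dist Net+MLP whenever the normalized margin $\mu/\Lambda$ is at least $\exp(-d^\varepsilon)$.

We outline the proof of Theorem 4.3. If $z$ and $z'$ are close, then $x(z,0)$ and $x(z',\mathbf 1_v)$ are close in every feature except that of $v$. Call $v$ *sensitive* for a gate at $z$ if the gate separates some such pair. An input has at most one sensitive vertex, while a good output has many. Each gate can at most double the count.

We show that the count cannot pass through the range between $n/L$ and $n/4$, outside an exponentially small set of examples. The reason is that any set of flows that is not tiny is approximately closed under adding a unit flow along a random walk. This moves the injected unit to a random vertex.

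Each such move increases $\|z-z'\|_\infty$ slightly. Paying for this at every level gives part (b). For part (a), we first rematch the pairs so that few coordinates are near the limit, and then confine the move's error to other coordinates. Nothing is lost from one gate to the next.

## 5. Conclusion

Lipschitz-universality does not make $\ell_\infty$-dist nets an efficient substitute for linear relaxation. Tracking linear dependencies between neurons can gain a factor $d^{1/3-o(1)}$ in the certified radius over all polynomial-size $\ell_\infty$-dist nets, and a factor $d^{1-o(1)}$ over shallow ones.

The result has three limitations. The task is synthetic, so it does not explain accuracy on images. We do not know whether the exponent $1/3$ can be raised to 1 at unrestricted depth. For IBP on unconstrained networks, our bound depends on the normalized margin.

## A. Proof of Theorems

### A.1 Proof of Proposition 4.1

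Let $\eta=\rho/(4s)$, and round every shift constant to a multiple of $\eta$. The output changes by at most $\rho/4$. We use the rounded gates from now on.

For each gate $j$ and $\tau\in\eta\mathbb Z$, we build a quantity $B_{j,\tau}$. At every feasible point of the relaxation at radius $\rho/2$ around $x$, it will satisfy:

- $B_{j,\tau}\in[0,1]$;
- $B_{j,\tau}=1$ if $g_j(x)\ge\tau+\rho/2+\eta$;
- $B_{j,\tau}=0$ if $g_j(x)\le\tau-\rho/2-\eta$.

For $\tau<g_j(0)-1$ use the constant 1, and for $\tau>g_j(0)+1$ use 0. This leaves $O(1/\eta)$ thresholds per gate, for which we use the following.

| Gate $g_j$ | $B_{j,\tau}$ |
|---|---|
| $x_j$ | $\mathrm{ReLU}(1-\mathrm{ReLU}(1-(x_j-\tau)/\eta))$ |
| $-g_i$ | $1-B_{i,-\tau}$ |
| $g_i+c$ | $B_{i,\tau-c}$ |
| $\max(g_i,g_k)$ | $1-\mathrm{ReLU}(1-B_{i,\tau}-B_{k,\tau})$ |

The outer pre-activations are at most 1, which gives the first property. Under the hypothesis of either other property, the displayed neurons are stable by induction and take the required values. The network outputs $B_{s,0}-\frac12$. This suffices because $3\rho/4\ge\rho/2+\eta$. ∎

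### A.2 Proof of Theorem 4.2

Fix an example $x(z,c)$. Undoing the affine scaling of the features gives variables $\hat p_e,\hat q_e,\hat w_v$. On the ball of radius $r$ they are within $0.001$, $0.001$ and $0.1$ of $p(z_e)$, $q(z_e)$ and $(\partial z+c)_v$, respectively. All statements below hold at every feasible point, and "fixed" means depending only on the example.

**Edges.** For each edge the network computes

$$t_e=\mathrm{ReLU}(1.1\hat p_e+\tfrac14)-\mathrm{ReLU}(1.1\hat p_e-\tfrac14)-\tfrac14,$$

along with two candidate readings and two penalties:

$$\lambda^0_e=t_e,\quad\lambda^1_e=\tfrac12-t_e,\qquad \nu_e^0=\mathrm{ReLU}(-\hat q_e-0.01),\quad\nu_e^1=\mathrm{ReLU}(\hat q_e-0.01).$$

At most one neuron in $t_e$ is unstable, and its range has length at most $0.0022$. Hence $|t_e-p(z_e)|\le0.03$.

Call the index $i=0$ *preferred* if $q(z_e)\ge0$, and $i=1$ otherwise. In the first case $z_e\equiv p(z_e)\pmod 1$, and in the second $z_e\equiv\frac12-p(z_e)$. So for the preferred $i$ we have $\nu_e^i=0$, and adding a fixed integer to $\lambda_e^i$ gives a variable $\hat z_e$ with $|\hat z_e-z_e|\le0.03$.

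For the other index there are two cases.

1. If $|q(z_e)|\le0.02$, then $|p(z_e)|\ge0.23$ because $|p|+|q|=\frac14$. Both neurons in $t_e$ are stable and $t_e=\pm\frac14$. Thus $\lambda_e^{1-i}-\lambda_e^i$ is a fixed integer, and $\nu_e^{1-i}\ge0$.
2. If $|q(z_e)|>0.02$, then $\nu_e^{1-i}\ge0.009$.

**Vertices.** Write $(\partial z)_v=\sum_{j=1}^4s_jz_{e_j}$ with $s_j=\pm1$. Define

$$G_0(t)=t+8R-2\sum_{k=-8R}^{8R-1}\Big[\mathrm{ReLU}(t-k-\tfrac14)-\mathrm{ReLU}(t-k-\tfrac34)\Big],$$

$$G_j(t)=\max_{i\in\{0,1\}}\Big\{G_{j-1}(t-s_j\lambda^i_{e_j})-C_j\nu^i_{e_j}\Big\}\qquad(1\le j\le4),$$

where $\max(a,b)$ is computed as $a+\mathrm{ReLU}(b-a)$. The network evaluates $G_4(\hat w_v)$, so all arguments have absolute value at most $7R$. Choose $C_1,\dots,C_4$ in turn, taking $C_j$ to be 250 times a bound on the relaxed values of $|G_{j-1}|$ over all copies and all examples.

*Claim.* If $t-\sum_{i\le j}s_i\hat z_{e_i}$ stays within $\frac14$ of a fixed integer $k$, then $G_j(t)=t-\sum_{i\le j}s_i\hat z_{e_i}-k$.

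For $j=0$ all neurons are stable and the formula is immediate. For $j\ge1$, the preferred branch has the claimed value by induction. In case 1, induction applies to the other branch too, so it has the same value minus a nonnegative penalty. In case 2, the other branch is smaller by the choice of $C_j$. In both cases the neuron computing the maximum is stable and returns the preferred branch. This proves the claim.

**Output.** We have $|\hat w_v-(\partial\hat z)_v-c_v|\le0.1+4\cdot0.03<\frac14$. The claim gives $\hat w_v-G_4(\hat w_v)=(\partial\hat z)_v+c_v$. Therefore the output

$$\sum_v\big(\hat w_v-G_4(\hat w_v)\big)-\tfrac12$$

equals $y-\frac12$ at every feasible point. The network uses one layer for the edges, one for $G_0$ and four for the maxima, with $O(R)$ neurons per vertex. ∎

### A.3 Proof of Theorem 4.3

We first prove two lemmas about measures on $\mathbb R^E$. Write $\mathrm{KL}(\alpha)$ for the relative entropy of $\alpha$ with respect to $\gamma$, and $h$ for differential entropy. Thus

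$$\mathrm{KL}(\alpha)=-h(\alpha)+\mathbb E_\alpha\|a\|_2^2/(2\sigma^2)+\text{const}.$$

**Lemma A.1 (Constrained Transport).** Let $\alpha,\beta$ have bounded, compactly supported densities. Suppose they have a coupling with $\|a-b\|_\infty\le\delta$ almost surely. Then they have such a coupling that also satisfies

$$\mathbb E\|a-b\|_2^2\le4\sigma^2\big(\mathrm{KL}(\alpha)+\mathrm{KL}(\beta)\big).\tag{1}$$

*Proof.* Let $c$ be a nonnegative, uniformly convex $C^2$ function. We use the following facts (Ambrosio et al., 2008, Theorems 6.1.4, 6.2.4 and 6.2.7, and Lemma 5.5.3).

- The optimal coupling for the cost $c(a-b)$ is given by a map $b=F(a)$.
- On a set of full measure, $F$ is injective, $c$-cyclically monotone and approximately differentiable, and $\nabla F$ is diagonalizable with nonnegative eigenvalues.
- The change of variables formula holds for injective, approximately differentiable maps.

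The midpoint map $a\mapsto(a+F(a))/2$ is injective on the same set. Indeed, suppose $a$ and $a'$ have the same midpoint, and put $u=a-F(a)$ and $u'=a'-F(a')$. Exchanging their partners turns both displacements into $(u+u')/2$. Optimality and strict convexity force $u=u'$, and so $a=a'$.

The AM–GM inequality on the eigenvalues gives $\det\frac{I+\nabla F}2\ge\sqrt{\det\nabla F}$. So the law $\nu$ of the midpoint has $h(\nu)\ge\frac12(h(\alpha)+h(\beta))$. By the parallelogram identity,

$$0\le\mathrm{KL}(\nu)\le\frac{\mathrm{KL}(\alpha)+\mathrm{KL}(\beta)}2-\frac{\mathbb E\|a-b\|_2^2}{8\sigma^2}.$$

Thus (1) holds for the optimal coupling of every such cost.

Now take $c_j(u)=\|u\|_2^2+j\sum_e(|u_e|-\delta)_+^4$. The given coupling costs at most $m\delta^2$. So the optimal one has $\mathbb E\sum_e(|a_e-b_e|-\delta)_+^4\le m\delta^2/j$. A weak limit point as $j\to\infty$ has both required properties. ∎

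The next lemma shows that a measure of small relative entropy can be shifted by a typical integer vector, with an error confined to a small random set of coordinates.

Fix $0<\theta\le\frac12$ and $1\le k\le m$. A *seed* consists of a uniformly random sequence $e_1,\dots,e_k$ of distinct edges and a uniform index $i\in\{1,\dots,k\}$. Put $J=\{e_1,\dots,e_{i-1}\}$, so that $\Pr[e\in J]\le k/m$.

**Lemma A.2 (Shifting).** Let $\mathrm{KL}(\alpha)<\infty$. For each seed there are numbers $\tau_e\ge0$ with the following properties.

1. For every $P\in\mathbb Z^E$ there is a Markov kernel $a\mapsto a'$ that preserves $\alpha$. For $a\sim\alpha$, the error $a'-a-P$ is supported on $J$ and has $\ell_\infty$-norm at most $\theta$, except with probability at most $\sum_e|P_e|\tau_e$.
2. On average over the seed,

$$\frac1m\,\mathbb E\sum_e\tau_e\le\frac{2\,\mathrm{KL}(\alpha)}{k\theta}+2\theta+\frac2\sigma+\frac km.\tag{2}$$

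*Proof.* For a measure $\nu$, let $\tau(\nu,e)$ be the total variation distance between $\nu$ and its translate by $\mathbf 1_e$. Choose a Borel set $U$ with $\mathbb E_\nu[1_U(a)-1_U(a+\mathbf 1_e)]=\tau(\nu,e)$, and define

$$\Phi(a)=a-\theta\Big(\int_0^11_U(a+t\mathbf 1_e)\,dt\Big)\mathbf 1_e.$$

This map lowers coordinate $e$ by at most $\theta$. On each line in direction $e$ it is an increasing bi-Lipschitz bijection, with derivative $1+\theta(1_U(a)-1_U(a+\mathbf 1_e))$ almost everywhere.

Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, the map raises $h$ by at least $\theta\tau(\nu,e)-\theta^2$. It raises $\mathbb E\|a\|_2^2$ by at most $2\theta\mathbb E|a_e|+\theta^2$. Hence

$$\mathrm{KL}(\nu)-\mathrm{KL}(\Phi_\#\nu)\ge\theta\big(\tau(\nu,e)-2\theta-\mathbb E_\nu|a_e|/\sigma^2\big).\tag{3}$$

Starting from $\alpha_0=\alpha$, apply this construction along $e_1,\dots,e_k$ to get $\alpha_1,\dots,\alpha_k$. The total decrease of KL is at most $\mathrm{KL}(\alpha)$, and coordinate $e_i$ is untouched before step $i$. Averaging (3) therefore gives

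$$\mathbb E\,\tau(\alpha_{i-1},e_i)\le\frac{\mathrm{KL}(\alpha)}{k\theta}+2\theta+\frac1{m\sigma^2}\sum_e\mathbb E_\alpha|a_e|.$$

The variational formula for relative entropy gives $\mathbb E_\alpha\|a\|_2^2/(4\sigma^2)\le\mathrm{KL}(\alpha)+\frac m2\log2$. By Cauchy–Schwarz, the last term is at most $(2+2\mathrm{KL}(\alpha)/m)/\sigma\le2/\sigma+\mathrm{KL}(\alpha)/(k\theta)$.

Set $\tau_e=\tau(\alpha_{i-1},e)$. Given $e_1,\dots,e_{i-1}$, the edge $e_i$ is uniform outside $J$. Using $\tau_e\le1$ on $J$, we obtain (2).

For item 1, let $\Psi$ be the composition of the first $i-1$ maps, so that $\Psi(a)\sim\alpha_{i-1}$. By the triangle inequality and maximal coupling, there is $b\sim\alpha_{i-1}$ with $\Pr[b\ne\Psi(a)+P]\le\sum_e|P_e|\tau_e$. Take $a'=\Psi^{-1}(b)$. The displacement of $\Psi$ is supported on $J$ and has entries in $[-\theta,0]$, so the error is as stated. ∎

**Moving the injected unit.** For $v,u\in V$, let $W_{vu}\in\mathbb Z^E$ count the edges of the unique walk of length $L$ from $v$ to $u$. These edges are the windows of length $L+1$ in the string $vu$. Hence

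$$\partial W_{vu}=\mathbf 1_v-\mathbf 1_u,\qquad\mathbb E_{v,u}(W_{vu})_e=L/m\quad\text{for uniform }v,u.\tag{4}$$

Call $(z,v)\in\Omega\times V$ a *state*, with weight $\mathrm{wt}(z,v)=\pi(z)/n$. Its $n^2$ *relabelings*, indexed by $(u,v')\in V^2$, are

$$(z+W_{vu}-W_{v'u},\ v').$$

By (4) and periodicity, every relabeling has the same feature vector $x(z,\mathbf 1_v)$. A set of states is *closed* if each member has at least $\frac25$ of its relabelings in the set.

**Lemma A.3.** Suppose states of total weight $\Delta$ are deleted over several rounds. By deleting additional states, we can make the remaining set closed before every round. The total deleted weight is $O(\Delta+L^{-2})$.

*Proof.* Join a state $(z,v)$ to each relabeling $(z',v')$ by a link of weight $\min(\pi(z),\pi(z'))/n^3$. Links are symmetric, since $(u,v)$ undoes $(u,v')$. The links at a state $\xi$ weigh at most $\mathrm{wt}(\xi)$ in total, and each weighs at most $\mathrm{wt}(\xi)/n^2$.

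A relabeling translates $z$ by a vector of Euclidean norm at most $2L$. This changes $\gamma$ by at most $L/\sigma=L^{-2}$ in total variation. By Markov's inequality, the states whose links weigh less than $0.99\,\mathrm{wt}(\xi)$ have total weight $O(L^{-2})$. Delete them at the start.

After that, repeatedly delete any state whose links to deleted states weigh at least $0.55\,\mathrm{wt}(\xi)$. When this stops, each survivor has link weight at least $0.44\,\mathrm{wt}(\xi)$ to survivors. So the remaining set is closed.

Let $\Gamma$ be the weight deleted by this rule over all rounds. A state deleted by the rule has link weight at most $0.45\,\mathrm{wt}(\xi)$ to states deleted later. Counting links from their later and their earlier endpoints gives $0.55\,\Gamma\le0.45\,\Gamma+\Delta+O(L^{-2})$. ∎

For a set of states $Y$ and $z\in\Omega$, define

$$S_\delta(z,Y)=\{v:\ (z',v)\in Y\text{ for some }z'\text{ with }\|z-z'\|_\infty\le\delta\}.$$

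The next lemma is the key step.

**Lemma A.4 (Cleaning).** Let $B$ be closed, let $Y$ consist of the states in $B$ whose feature vectors lie in a given set, and let $X\subseteq\Omega$. Let $M\ge d$ and $H=4\log M$. Let $\delta\ge\delta'\ge0$ be multiples of $1/m$ satisfying one of the following:

- (a) $\delta'=\delta\le L^{-3}$ and $H^2\le m\delta^3/L^{10}$;
- (b) $\delta'=\delta-2\theta$, where $HL^6/m\le\theta\le L^{-3}$.

Suppose that $|S_\delta(z,Y)|\le n/4$ for all $z\in X$. Then we can delete weight at most $1/M$ from each of $X$ and $Y$ so that $|S_{\delta'}(z,Y)|\le n/L$ for all remaining $z\in X$.

*Proof.* In case (a), put $\theta=\delta/4$. This also satisfies $HL^6/m\le\theta\le L^{-3}$.

*Step 1: either clean or find a large matching.* For each $v$, form a flow network. The source feeds each $z\in X$ with capacity $\pi(z)$. Each $z$ has an arc of infinite capacity to every $z'$ with $(z',v)\in Y$ and $\|z-z'\|_\infty\le\delta'$. Each $z'$ feeds the sink with capacity $M\pi(z')$.

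A minimum cut gives a set $C_v$ of points $z$ and a set $D_v$ of points $z'$ that together meet every middle arc. They satisfy $\pi(C_v)+M\pi(D_v)\le1$, and a maximum flow saturates every $z\in C_v$.

The states $(z',v)$ with $z'\in D_v$ have total weight at most $1/M$. Once they are deleted, $v\in S_{\delta'}(z,Y)$ implies $z\in C_v$. Let $X^*$ be the set of points lying in more than $n/L$ of the sets $C_v$. If $\pi(X^*)\le1/M$, we delete $X^*$ as well and are done.

Assume instead that $\pi(X^*)>1/M$. We derive a contradiction, working with the original $Y$.

Draw $z\in X^*$ proportionally to $\pi$. Draw $v$ uniformly among the vertices with $z\in C_v$. Draw $z'$ according to the maximum flow out of $z$ in the network for $v$. Add one common uniform vector from $[0,\frac1m)^E$ to $z$ and $z'$, and call the results $a$ and $b$. Then

$$\|a-b\|_\infty\le\delta',\qquad\Pr[v\mid a]\le L/n.\tag{5}$$

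The Gaussian density varies by a factor at most $e^{R/\sigma^2}\le e$ on a grid cell. So both $(a,v)$ and $(b,v)$ have density at most $eM^2L\le e^H$ with respect to $\gamma$ times the uniform law. Let $\alpha$ be the law of $a$, and let $\alpha_v,\beta_v$ be the laws of $a,b$ given $v$. Then

$$\mathrm{KL}(\alpha)\le H,\qquad\mathbb E_v\mathrm{KL}(\alpha_v)\le H,\qquad\mathbb E_v\mathrm{KL}(\beta_v)\le H.\tag{6}$$

*Step 2: rematch, in case (a) only.* For each $v$, replace the coupling of $\alpha_v$ and $\beta_v$ by the one from Lemma A.1. This preserves (5) and (6), and gives $\mathbb E\|a-b\|_2^2\le8\sigma^2H$. So the set $T=\{e:|a_e-b_e|>\delta/2\}$ satisfies

$$\mathbb E|T|\le32\sigma^2H/\delta^2.\tag{7}$$

*Step 3: shift.* Use Lemma A.2 with $k=\lceil HL^3/\theta\rceil\le2m/L^3$. The right side of (2) is affine in the relative entropy, and is at most $8/L^3$ at the value $H$.

Draw uniform vertices $u,v'$ and two seeds, independently of each other and of $(a,v,b)$. Let $J_1,J_2$ be the sets given by the seeds. Using independent randomness, define:

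- $a'$ from $a$, by the kernel for $\alpha$ and $P=W_{vu}$ with the first seed;
- $b^*$ from $b$, by the kernel for $\beta_v$ and $P=W_{v'u}$ with the second seed;
- $b'=b^*+W_{vu}-W_{v'u}$.

If $v$ were uniform and independent of $a$, then by (4) the first kernel would fail with probability at most $8/L^2$. By (5), the actual probability is at most $8/L$. The pair $(v',u)$ is uniform and independent of $(b,v)$, so the second kernel fails with probability at most $8/L^2$.

When neither fails, $(b'-a')-(b-a)$ is supported on $J_1\cup J_2$ and has $\ell_\infty$-norm at most $2\theta$. In case (b), this gives $\|a'-b'\|_\infty\le\delta$. In case (a), we have $2\theta=\delta/2$, so the same conclusion holds provided $J_1\cup J_2$ misses $T$. By (7) and $k\le5HL^3/\delta$, that proviso fails with probability at most

$$\frac{2k}m\,\mathbb E|T|\le\frac{320H^2L^9}{m\delta^3}\le\frac{320}L.$$

In both cases, $\|a'-b'\|_\infty\le\delta$ with probability $1-O(1/L)$.

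*Step 4: count.* Write $\lfloor\cdot\rfloor$ for rounding down to the grid. Given $v$, the point $b^*$ has law $\beta_v$ and is independent of $(u,v')$. Thus $(\lfloor b'\rfloor,v')$ is a uniformly random relabeling of the state $(\lfloor b^*\rfloor,v)\in Y$. It lies in $B$ with probability at least $\frac25$. In that event it lies in $Y$, because it has the same features.

Since $\delta$ is a multiple of $1/m$, rounding preserves the inequality $\|a'-b'\|_\infty\le\delta$. Hence

$$\Pr\big[v'\in S_\delta(\lfloor a'\rfloor,Y)\big]\ge\tfrac25-O(1/L).$$

But $\lfloor a'\rfloor\in X$, and $v'$ is uniform and independent of $a'$. By hypothesis the probability is at most $\frac14$, a contradiction. ∎

*Proof of Theorem 4.3.* Put $\eta=\mu/s$, $M=81Ls^3/\mu^2$ and $H=4\log M$. Since $s\ge d$, we have $H=O(\log(s/\mu))$. Assign a radius $\delta_j\in[0,\rho]$ to each gate as follows.

- Under (a), let every $\delta_j$ equal $\delta$, the largest multiple of $1/m$ that is at most $\rho/L^3$. The hypothesis forces $\rho\ge d^{-1/3}$, so $\delta\ge\rho/(2L^3)$. Then $H^2=O(\rho^3m/L^{20})\le m\delta^3/L^{10}$.
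- Under (b), let $\theta=\lceil HL^6\rceil/m=O(\rho/((D+1)L^4))$. Give a gate at depth $i$ the radius $2\theta(D-i)$.

For $z\in\Omega$ and a state $(z',v)$, define the *defect*

$$\Delta_j(z;z',v)=\operatorname{dist}\big(g_j(x(z',\mathbf 1_v)),\ I_j(x(z,0))\big).$$

Because $\phi_j$ is 1-Lipschitz,

$$\Delta_j\le\max(\Delta_{j'},\Delta_{j''}).\tag{8}$$

We process the gates in order. We maintain a set $A\subseteq\Omega$, initially all of $\Omega$, and a set $B$ of states, which Lemma A.3 keeps closed. After gate $j$ is processed, the following holds.

> **Invariant.** For every $z\in A$, at most $n/L$ vertices $v$ admit a state $(z',v)\in B$ with $\|z-z'\|_\infty\le\delta_j$ and $\Delta_j(z;z',v)>j\eta$.

Later deletions preserve the invariant.

For an input gate, $\|z-z'\|_\infty\le\rho$ implies that $x(z,0)$ and $x(z',\mathbf 1_v)$ differ by at most $\rho$ in every feature except that of $v$. So at most one vertex qualifies.

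Now let $j$ be another gate. The endpoints of $I_j(x(z,0))$ lie within distance 2 of $g_j(0)$. Partition $A$ into at most $(8/\eta+1)^2$ classes, within each of which both endpoints vary by at most $\eta/2$. Treat the classes one at a time. For a class $X$, let $I$ be the interval of one member, and put

$$Y=\big\{(z',v)\in B:\ \operatorname{dist}\big(g_j(x(z',\mathbf 1_v)),I\big)>(j-\tfrac12)\eta\big\}.$$

For $z\in X$ and a state in $B$, defect above $j\eta$ implies membership in $Y$. Membership in $Y$ in turn implies defect above $(j-1)\eta$.

Take $\delta'=\delta_j$, and take $\delta=\delta_j$ in case (a) or $\delta=\delta_j+2\theta$ in case (b). Both children of gate $j$ have radius at least $\delta$. By (8) and their invariants, $|S_\delta(z,Y)|\le2n/L\le n/4$ for all $z\in X$. Lemma A.4 then establishes the invariant on $X$.

There are at most $81s^3/\mu^2$ applications of Lemma A.4, each deleting weight at most $1/M$ on each side. By Lemma A.3, the total deleted weight is $O(1/L)$.

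Finally, draw $z$ proportionally to $\pi$ and $v$ uniformly. Suppose that both $(x(z,0),0)$ and $(x(z,\mathbf 1_v),1)$ are $(\rho,\mu)$-certified. Then $\Delta_s(z;z,v)\ge2\mu>s\eta$. By the invariant and the bound on the deleted weight, this event has probability $O(1/L)$. So the certified accuracies on the two classes sum to at most $1+O(1/L)$, and their average is at most $\frac12+O(1/\log d)$. ∎
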